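\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dn}{\partial_{\mathbf n}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\begin{center}
{\Large The worst domain for the $H^{\infty}$ boundary control\\[2pt]
of the heat equation with a Hardy potential}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent Abstract. We study the state feedback $H^\infty$-problem for the heat equation with the potential $\lambda/|x|^2$ in a smooth bounded domain of $\R^N$ containing the pole. The control acts through finitely many Dirichlet boundary actuators, and the disturbance and the observation are distributed over the whole domain. The best attenuation level over all choices of actuators is determined by the first clamped eigenvalue of $(\Delta+\lambda/|x|^2)^2$. For $N\ge13$ and $\lambda_N\le\lambda\le (N-2)^2/4$, with an explicit $\lambda_N\le5N^{4/3}$, we prove that the ball centred at the pole is the only domain of given volume for which this level is largest. This follows from a Rayleigh-type inequality for the singular plate, which we obtain with an explicit quadratic remainder.

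\section{Introduction}

In $H^\infty$-control one looks for a stabilizing feedback under which the map from the disturbance to the output has $L^2$-norm below a given number $\gamma$. The subject goes back to Zames \cite{Z}. Its state-space theory can be found in \cite{DGKF} for finite dimensional systems and in \cite{vK} for distributed ones. For parabolic systems, Marinoschi \cite{M} related the existence of such a feedback to a Riccati equation and applied the result to the heat equation with a Hardy potential $\lambda/|x|^2$, where $\lambda<H_N:=(N-2)^2/4$. Convection terms and the critical value $\lambda=H_N$ were considered in \cite{CMR}. In the boundary control problem of \cite[Section 5]{M}, the Dirichlet datum is a combination of finitely many profiles $\alpha_j\ge0$, and the domain, the profiles and $\gamma$ are given.

In this paper we ask how small $\gamma$ can be made by choosing the profiles, and which domain of given volume is then the least favourable. We take the disturbance and the observation on the whole domain $\Omega$, and no potential other than the singular one. The answer to the first question is $\Lambda(\Omega)^{-1/2}$, where $\Lambda(\Omega)$ is the first eigenvalue of
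\[
\Big(\Delta+\frac{\lambda}{|x|^2}\Big)^2v=\Lambda v\ \mbox{ in }\Omega,\qquad v=\dn v=0\ \mbox{ on }\partial\Omega .
\]
Our main result is that the ball centred at the pole is the unique minimizer of $\Lambda$ among smooth bounded domains of given volume, provided that
\begin{equation}\label{range}
N\ge13,\qquad \lambda_N\le\lambda\le H_N,\qquad
\lambda_N:=\min\Big\{H_N-\Big(\frac{2N-25}{12}\Big)^2,\ 5N^{4/3}\Big\}.
\end{equation}
No symmetry, star-shapedness or closeness to a ball is assumed. The eigenvalue gap controls the square of the volume lying outside the ball, and this power is optimal. Since $\lambda_N/H_N\to0$, the part of the Hardy range left out by (\ref{range}) has vanishing relative length as $N\to\infty$. We do not settle the case $N\le12$, nor that of small $\lambda>0$.

For $\lambda=0$, the minimality of the ball is Rayleigh's conjecture for the clamped plate. Following Talenti \cite{T}, it was proved for $N=2$ by Nadirashvili \cite{N} and for $N=2,3$ by Ashbaugh and Benguria \cite{AB}. Recent preprints treat $N=4,5$, see \cite{S}, \cite{DSZ1}, and $N\ge6$, see \cite{DSZ2}. We know of no earlier result of this type with a Hardy potential. The potential adds to the plate energy the term $-2\lambda\int|\nabla v|^2|x|^{-2}dx$, which is not suited to rearrangement, and our proof does not use the case $\lambda=0$.

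We combine instead an inequality on each ray from the pole with a sharp Sobolev inequality on the sphere. This strategy is due to Dolbeault, Esteban and Loss \cite{DEL}, who used it for the Caffarelli--Kohn--Nirenberg inequalities (see also \cite{DELa}). Here the equation is of fourth order, the constraint is on the volume, and a ray may enter the domain many times, arbitrarily far from the pole. The main point is to bound the loss on each radial interval by the power $4/(N-1)$ of its volume. This is exactly the power that the critical second order Sobolev inequality on $\mathbb S^{N-1}$ can absorb. The passage from the control problem to an eigenvalue uses the optimal feedback of Lidstr\"om, Rantzer and Morris \cite{LR}, \cite{LRM}, which we adapt to boundary control.

Section \ref{Prel} describes the problem and collects the tools. The eigenvalue inequality is proved in Section \ref{Main} under two hypotheses on $N$ and $\lambda$, which are checked for the range (\ref{range}) in Section \ref{Range}. Section \ref{Boundary} contains the application to the $H^\infty$-problem.

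\section{Problem presentation and preliminaries}\label{Prel}

Let $N\ge3$ and $0<\lambda\le H_N$. Let $\Omega\subset\R^N$ be open and bounded, with a smooth boundary $\Gamma$ and with $0\in\Omega$. For $\alpha=(\alpha_1,\dots,\alpha_m)\in(L^2(\Gamma))^m$ we consider the system
\begin{align}
&y_t-\Delta y-\frac{\lambda y}{|x|^2}=w &&\mbox{in }(0,\infty)\times\Omega,\label{s1}\\
&y=\sum_{j=1}^m\alpha_j(x)u_j(t) &&\mbox{on }(0,\infty)\times\Gamma,\label{s2}\\
&z=(y,u)\in H\times\R^m, &&H:=L^2(\Omega).\label{s3}
\end{align}
Here $u$ is the control, $w$ the disturbance and $z$ the output. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and the norm of $H$, and set
\[
\nu=\sqrt{H_N-\lambda},\qquad \sigma=\frac{N-2}{2}-\nu,\qquad d=2\nu+2=N-2\sigma\in[2,N).
\]

Let $L$ be the Friedrichs extension of $-\Delta-\lambda/|x|^2$ from $C_c^\infty(\Omega\setminus\{0\})$. We use the same letter for the differential expression. Since $\sigma(N-2-\sigma)=\lambda$, the quadratic form of $L$ is
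\begin{equation}\label{form}
\int_\Omega|x|^{-2\sigma}\,|\nabla(|x|^\sigma v)|^2dx .
\end{equation}
For $\lambda<H_N$ the form domain is $H_0^1(\Omega)$, and $-L$ is the operator $A_0$ of \cite{M}. For all $\lambda\le H_N$ the operator $L$ is positive definite and has a compact inverse, see \cite{BV}, \cite{VZ}.

The elements of $D(L)$ are of class $H^2$ away from the pole, so the normal derivative $\dn$ is bounded from $D(L)$ to $L^2(\Gamma)$. As in \cite[Lemma 5.2]{M}, the control operator $B_2$ and the Dirichlet map $D:\R^m\to H$ are determined by
\begin{equation}\label{B2}
(B_2^*v)_j=-(\alpha_j,\dn v)_{L^2(\Gamma)},\qquad D^*Lv=B_2^*v,\qquad v\in D(L).
\end{equation}
Then (\ref{s1})--(\ref{s2}) reads $y'=-L(y-Du)+w$.

A bounded linear feedback $F:H\to\R^m$ is called stabilizing if $A_F=-L(I-DF)$, with the domain $\{y\in H;\ y-DFy\in D(L)\}$, generates an exponentially stable $C_0$-semigroup. In this case we denote by $G_F$ the map $w\mapsto z$ for $u=Fy$ and $y(0)=0$. By Plancherel's theorem, its norm from $L^2(0,\infty;H)$ to $L^2(0,\infty;H\times\R^m)$ is
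\begin{equation}\label{freq}
\|G_F\|=\sup_{\tau\in\R}\big\|(I,F)(i\tau-A_F)^{-1}\big\| .
\end{equation}

\begin{definition}
{\rm We denote by $\gamma(\Omega,\alpha)$ the infimum of $\|G_F\|$ over all stabilizing $F$. The best attenuation level of $\Omega$ is
\[
\gamma_*(\Omega)=\inf\{\gamma(\Omega,\alpha);\ m\ge1,\ \alpha\in(L^2(\Gamma))^m,\ \alpha_j\ge0\}.
\]}
\end{definition}

Thus $\gamma>\gamma_*(\Omega)$ if and only if the $H^\infty$-problem with the bound $\gamma$ is solvable for some choice of the profiles.

\begin{definition}
{\rm Let $\mathcal D_0=\{v\in D(L);\ \dn v=0\mbox{ on }\Gamma\}$. The first clamped eigenvalue is
\[
\Lambda(\Omega)=\inf\{\|Lv\|^2;\ v\in\mathcal D_0,\ \|v\|=1\}.
\]}
\end{definition}

Our calculations will be done in the class
\[
\cC(\Omega)=\{|x|^{-\sigma}\varphi;\ \varphi\in C_c^\infty(\Omega),\ \varphi\mbox{ is constant near }0\}.
\]
With $\varphi$ extended by zero, this class makes sense for every bounded open set, whether or not it contains the pole.

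\begin{lemma}\label{core}
The class $\cC(\Omega)$ is a dense subspace of $\mathcal D_0$ for the norm $\|Lv\|$.
\end{lemma}

\begin{proof}
Let $\chi$ be a smooth radial function, equal to $1$ near $0$ and compactly supported in a ball contained in $\Omega$. Since $d\ge2$, there are cut-off functions $\eta_\varepsilon$, vanishing near $r=0$ and equal to $1$ for $r\ge\varepsilon$, such that $\int|\eta_\varepsilon'|^2r^{d-1}dr\to0$. By (\ref{form}), $\chi|x|^{-\sigma}$ lies in the form domain. It solves $Lv=0$ near the pole, so it lies in $D(L)$. Hence $\cC(\Omega)\subset\mathcal D_0$.

Let $v\in\mathcal D_0$. The function $(1-\chi)v$ belongs to $H_0^2(\Omega)$ and is an $H^2$-limit of test functions vanishing in a fixed neighbourhood of $0$. It remains to approximate $\chi v$. Multiplication by $\chi$ is bounded on $D(L)$, so we may replace $v$ by $L^{-1}f$ with $f\in C_c^\infty(\Omega\setminus\{0\})$.

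Then $v$ is smooth outside the pole and $Lv=0$ near it. There, its component of degree $\ell$ in spherical harmonics is a combination of
\[
r^{1-N/2\pm\nu_\ell},\qquad \nu_\ell=\sqrt{\nu^2+\ell(\ell+N-2)},
\]
the second solution being $r^{1-N/2}\log r$ if $\nu_\ell=0$. The finiteness of (\ref{form}) excludes the second solution. Therefore $v=c|x|^{-\sigma}+v_1$, with $\|v_1\|_{L^2(|x|<\varepsilon)}=O(\varepsilon^{\nu_1+1})$.

Put $\chi_\varepsilon=\chi(\cdot/\varepsilon)$. The function $L(\chi_\varepsilon v_1)=-2\nabla\chi_\varepsilon\cdot\nabla v_1-v_1\Delta\chi_\varepsilon$ is supported in an annulus of size $\varepsilon$. By Caccioppoli's inequality, its norm is $O(\varepsilon^{\nu_1-1})$, which tends to $0$ because $\nu_1\ge\sqrt{N-1}>1$. Since $\chi v-\chi_\varepsilon v_1\in\cC(\Omega)$, the lemma follows.
\end{proof}

\textit{Notation and auxiliary results.} We denote by $B_R$ the ball of radius $R$ centred at $0$. For a nonempty bounded open set $\Omega$ we define $R$ and the asymmetry $\cA$ by
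\[
|B_R|=|\Omega|,\qquad \cA=\frac{|\Omega\setminus B_R|}{|\Omega|}\in[0,1].
\]
Let $\Delta_d=\partial_r^2+\frac{d-1}{r}\partial_r$. We define $k=k_\nu>0$ by
\begin{equation}\label{k}
k^4=\inf\frac{\int_0^1(\Delta_d\varphi)^2r^{d-1}dr}{\int_0^1\varphi^2r^{d-1}dr},
\end{equation}
where $0\ne\varphi\in W^{2,\infty}(0,1)$ and $\varphi'(0)=\varphi(1)=\varphi'(1)=0$. By cutting off and mollifying, one may restrict to smooth $\varphi$ which are constant near $0$ and vanish near $1$. Thus $k^4$ is the infimum of $\|Lv\|^2/\|v\|^2$ over the radial elements of $\cC(B_1)$, and
\begin{equation}\label{ball}
\Lambda(B_R)\le k^4R^{-4}.
\end{equation}
As for the ordinary plate, $k_\nu$ is the first positive zero of $J_\nu I_{\nu+1}+I_\nu J_{\nu+1}$, for instance $k_0\approx3.196$. The proofs use only (\ref{k}).

The sphere $\mathbb S=\mathbb S^{N-1}$ carries the uniform probability measure $d\theta$, and $|\cdot|_q$ is the norm of $L^q(\mathbb S)$. We write $g_\ell$ for the component of degree $\ell$ of $g$, so that $-\Delta_{\mathbb S}g_\ell=\mu_\ell g_\ell$ with $\mu_\ell=\ell(\ell+N-2)$.

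\textit{Sobolev inequality on the sphere.} Let $N\ge6$ and
\[
p=\frac{2(N-1)}{N-5},\qquad E=\frac{(N-1)(N-3)}4 .
\]
Then, for all $g\in H^2(\mathbb S)$,
\begin{equation}\label{Beck}
|g|_p^2\le\sum_{\ell\ge0}\frac{(\mu_\ell+E)(\mu_\ell+E-2)}{E(E-2)}\,|g_\ell|_2^2 .
\end{equation}
This is the sharp inequality for the Paneitz operator, see Beckner \cite{B}. It is dual to the sharp Hardy--Littlewood--Sobolev inequality of Lieb \cite{L}.

\textit{Hardy inequality.} For $\Psi\in C_c^\infty(0,\infty)$, scalar or vector valued,
\begin{equation}\label{Hardy}
\int_0^\infty|\Psi'|^2r^{d-3}dr\ge\frac{(d-4)^2}{4}\int_0^\infty|\Psi|^2r^{d-5}dr .
\end{equation}

\textit{Young inequality with a remainder} (see \cite{KM}). For $\xi,\eta\ge0$ and $0<s\le1/2$,
\begin{equation}\label{Young}
s\xi+(1-s)\eta-\xi^s\eta^{1-s}\ge s(\sqrt\xi-\sqrt\eta)^2 .
\end{equation}
This is the arithmetic-geometric mean inequality for $\sqrt{\xi\eta}$ and $\eta$, with the weights $2s$ and $1-2s$.

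\section{The main result}\label{Main}

Throughout this section we assume:

\begin{itemize}
\item[$(i_1)$] $N\ge13$ and $1\le\lambda\le H_N$;
\item[$(i_2)$] $\displaystyle \kappa:=\frac{8k_\nu^4}{N(N-5)(N-3+2\nu^2)}<1$.
\end{itemize}

The second hypothesis compares the radial eigenvalue with the energy needed for an angular variation. The potential lowers the dimension of the radial problem from $N$ to $d$, while the sphere and the volume remain those of $\R^N$. This is what makes $(i_2)$ possible. We record two consequences of the hypotheses:
\begin{equation}\label{cons}
\nu^2\le E,\qquad k\le N/2 .
\end{equation}
The first holds because $E=H_N-\frac14$, and the second because $N-3+2\nu^2\le N^2/2$.

\begin{theorem}\label{Th-main}
Let $(i_1)$--$(i_2)$ hold and let $\Omega\subset\R^N$ be any nonempty bounded open set. Then
\begin{equation}\label{main}
\int_\Omega\Big(\Delta v+\frac{\lambda v}{|x|^2}\Big)^2dx\ \ge\ \frac{k_\nu^4}{R^4}\Big(1+\frac{1-\kappa}{8}\,\cA^2\Big)^{4/N}\int_\Omega v^2dx
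\end{equation}
for all $v\in\cC(\Omega)$. In particular, if $\Omega$ is smooth and contains $0$, then
\[
\Lambda(\Omega)\ge\Lambda(B_R)=k_\nu^4R^{-4},
\]
with equality only for $\Omega=B_R$.
\end{theorem}

\noindent\textbf{Proof} of Theorem \ref{Th-main}. Let $0\ne v=|x|^{-\sigma}\varphi\in\cC(\Omega)$. Dilations change neither $\cA$ nor $R^4\|Lv\|^2/\|v\|^2$. We may therefore assume that
\begin{equation}\label{norm}
\|Lv\|^2=k^4\|v\|^2,
\end{equation}
and we have to show that $\varrho:=R^N=|\Omega|/|B_1|$ satisfies
\begin{equation}\label{goal}
\varrho\ge1+\frac{1-\kappa}{8}\,\cA^2 .
\end{equation}
We write $\varphi=\varphi(r,\theta)$ in polar coordinates and separate the radial energy from the angular one. For $g\in H^2(\mathbb S)$ we put
\[
Q(g)=|\Delta_{\mathbb S}g|_2^2+2(\nu^2-1)|\nabla_{\mathbb S}g|_2^2=\sum_{\ell\ge1}\mu_\ell(\mu_\ell+2\nu^2-2)|g_\ell|_2^2\ \ge0 .
\]

\begin{lemma}\label{split}
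Under the normalization (\ref{norm}) we have
\begin{equation}\label{splitineq}
\int_{\mathbb S}\int_0^\infty\big((\Delta_d\varphi)^2-k^4\varphi^2\big)r^{d-1}dr\,d\theta+\int_0^\infty Q(\varphi(r,\cdot))\,r^{d-5}dr\le0 .
\end{equation}
\end{lemma}

\begin{proof}
We have $-Lv=r^{-\sigma}(\Delta_d\varphi+r^{-2}\Delta_{\mathbb S}\varphi)$, so (\ref{norm}) reads
\[
\iint\big(\Delta_d\varphi+r^{-2}\Delta_{\mathbb S}\varphi\big)^2r^{d-1}dr\,d\theta=k^4\iint\varphi^2r^{d-1}dr\,d\theta .
\]
The field $\Psi=\nabla_{\mathbb S}\varphi$ vanishes for small and for large $r$. Integrating by parts in $\theta$ and then in $r$, and using (\ref{Hardy}), we get
\begin{align*}
\iint\Delta_d\varphi\,\Delta_{\mathbb S}\varphi\;r^{d-3}dr\,d\theta
&=\iint\Psi_r\cdot(r^{-2}\Psi)_r\,r^{d-1}dr\,d\theta\\
&=\iint\big(|\Psi_r|^2r^{d-3}+(d-4)|\Psi|^2r^{d-5}\big)dr\,d\theta\\
&\ge\frac{d(d-4)}4\iint|\Psi|^2r^{d-5}dr\,d\theta .
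\end{align*}
Since $d(d-4)/4=\nu^2-1$, expanding the square gives (\ref{splitineq}).
\end{proof}

Next we estimate the radial term on one interval of a ray. To $0\le a<b$ we attach the numbers
\begin{equation}\label{Vh}
V=b^N-a^N,\qquad \zeta=\frac{b^N+a^N}{b^N-a^N},\qquad h=\frac{b^N}{\zeta}=\frac{b^N}{b^N+a^N}\,V .
\end{equation}
Thus $V$ is the normalized volume of the interval $(a,b)$, and $h\le V$, with equality only if the interval starts at the pole. We also set
\[
s=\frac4{N-1},\qquad \Phi(h)=\frac{N-1}{N}\,(h^s-1).
\]

\begin{lemma}\label{ray}
Let $\psi\in C^\infty([a,b])$ vanish near $b$. Assume that $\psi$ vanishes near $a$ if $a>0$, and that it is constant near $0$ if $a=0$. Then
\begin{equation}\label{rayineq}
\int_a^b\big((\Delta_d\psi)^2-k^4\psi^2\big)r^{d-1}dr\ge-k^4\,\Phi(h)\int_a^b\min(r^4,1)\,\psi^2r^{d-5}dr .
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $\psi\ne0$. We first show that
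\begin{equation}\label{shell}
\frac{\int_a^b(\Delta_d\psi)^2r^{d-1}dr}{\int_a^b\psi^2r^{d-1}dr}\ge\frac{k^4M}{b^4},\qquad\mbox{where }M=\frac{N-1}N+\frac{\zeta^4}{N}.
\end{equation}
For this we scale to $b=1$. If $a=0$, then $M=1$ and (\ref{shell}) follows from (\ref{k}). For $a>0$ we distinguish two cases.

\emph{The case $\zeta\le5/4$.} Let $c\in(a,1)$ be a maximum point of $|\psi|$. Define $\widetilde\psi=\psi(c)$ on $[0,c]$ and $\widetilde\psi=\psi$ on $[c,1]$. Since $\psi'(c)=0$, this function is admissible in (\ref{k}), and its energy does not exceed that of $\psi$. As $\int_a^1\psi^2r^{d-1}dr\le\psi(c)^2(1-a^d)/d$, we have
\[
\int_0^1\widetilde\psi^2r^{d-1}dr\ge\int_a^1\psi^2r^{d-1}dr+\psi(c)^2\frac{a^d}d\ge\frac1{1-a^d}\int_a^1\psi^2r^{d-1}dr .
\]
Since $d\le N$, the quotient in (\ref{shell}) is at least
\[
\frac{k^4}{1-a^N}=k^4\Big(1+\frac{\zeta-1}2\Big).
\]
This is at least $k^4M$, because $2(1+\zeta+\zeta^2+\zeta^3)<12<N$.

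\emph{The case $\zeta>5/4$.} Write $\psi(r)=r^{-\nu}\omega(\log r)$. The function $\omega$ vanishes at both ends of $(\log a,0)$, so
\begin{align*}
-\int_a^1\psi\,\Delta_d\psi\;r^{d-1}dr&=\int_{\log a}^0(\omega'^2+\nu^2\omega^2)dt\\
&\ge\frac{\pi^2}{(\log a)^2}\int_{\log a}^0\omega^2e^{2t}dt=\frac{\pi^2}{(\log a)^2}\int_a^1\psi^2r^{d-1}dr .
\end{align*}
By the Cauchy--Schwarz inequality, the quotient in (\ref{shell}) is at least $\pi^4/(\log a)^4$. The inequality $\log\xi\le(\xi-1)/\sqrt\xi$, valid for $\xi\ge1$, gives
\[
N|\log a|=\log\frac{\zeta+1}{\zeta-1}\le\frac{2}{\sqrt{\zeta^2-1}} .
\]
By (\ref{cons}) and $\zeta^2-1\ge\frac9{25}\zeta^2$, the quotient is therefore at least
\[
(\pi N/2)^4(\zeta^2-1)^2\ge k^4\pi^4(\zeta^2-1)^2\ge k^4\zeta^4\ge k^4M .
\]
This proves (\ref{shell}).

We return to an arbitrary $b$ and put $q=1-M/b^4$. By (\ref{shell}), it is enough to prove that
\begin{equation}\label{point}
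r^4q\le\min(r^4,1)\,\Phi(h)\qquad\mbox{for }0<r<b .
\end{equation}
The arithmetic-geometric mean inequality gives both $M\ge\zeta^{4/N}$ and
\[
b^4=(h^s)^{\frac{N-1}N}(\zeta^4)^{\frac1N}\le\frac{N-1}Nh^s+\frac{\zeta^4}N=\Phi(h)+M .
\]
Hence
\[
q\le1-h^{-4/N}\le\frac4N\log h\le\Phi(h),\qquad b^4q\le\Phi(h).
\]
For $r\le1$, the first of these relations gives (\ref{point}). For $1<r<b$, the number $r^4q$ lies between $q$ and $b^4q$, so (\ref{point}) holds as well.
\end{proof}

The last lemma says that the radial loss can outweigh the angular energy only if the volume is large enough.

\begin{lemma}\label{sphere}
Let $h\ge0$ be bounded and measurable on $\mathbb S$, with the mean value $\bar h>0$. Assume that there is $0\ne g\in H^2(\mathbb S)$ such that
\begin{equation}\label{level}
Q(g)\le k^4\int_{\mathbb S}\Phi(h)\,g^2d\theta .
\end{equation}
Then
\begin{equation}\label{hbar}
\bar h\ge1+(1-\kappa)\delta^2,\qquad\mbox{where }\delta=\Big|1-\sqrt{h/\bar h}\,\Big|_2 .
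\end{equation}
\end{lemma}

\begin{proof}
By (\ref{Beck}),
\[
|g|_p^2-|g|_2^2\le\sum_{\ell\ge1}\frac{\mu_\ell(\mu_\ell+2E-2)}{E(E-2)}|g_\ell|_2^2 .
\]
Since $\nu^2\le E$, the ratio $(\mu_\ell+2E-2)/(\mu_\ell+2\nu^2-2)$, $\ell\ge1$, is largest for $\mu_1=N-1$. We have $\mu_1+2E-2=(N-3)(N+1)/2$ and $E-2=(N+1)(N-5)/4$. Together with (\ref{level}), this yields
\begin{equation}\label{sob}
|g|_p^2-|g|_2^2\le\frac{8\,Q(g)}{(N-1)(N-5)(N-3+2\nu^2)}\le\kappa\int_{\mathbb S}(h^s-1)g^2d\theta .
\end{equation}
We normalize $|g|_p=1$. Then $G=|g|^p$ and $f=h/\bar h$ are probability densities, and $g^2=G^{1-s}$. Integrating (\ref{Young}) we find
\begin{align*}
X&:=1-\int_{\mathbb S}G^{1-s}d\theta\ge s\,|1-\sqrt G|_2^2,\\
Y&:=1-\int_{\mathbb S}f^sG^{1-s}d\theta\ge s\,|\sqrt f-\sqrt G|_2^2 .
\end{align*}
With $\beta=(1-\kappa)/\kappa$, relation (\ref{sob}) becomes $\bar h^s(1-Y)\ge1+\beta X$. By the Cauchy--Schwarz and triangle inequalities, it follows that
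\[
\bar h^s\ge1+\beta X+Y\ge1+\frac{s\beta}{1+\beta}\Big(|1-\sqrt G|_2+|\sqrt f-\sqrt G|_2\Big)^2\ge1+s(1-\kappa)\delta^2 .
\]
Bernoulli's inequality with the exponent $1/s$ gives (\ref{hbar}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th-main}, continued]
For $r>0$ and $r\theta\in\Omega$, let $(a,b)$ be the connected component of $\{t>0;\ t\theta\in\Omega\}$ which contains $r$, and define $V(r,\theta)$ and $h(r,\theta)$ by (\ref{Vh}). For $r\theta\notin\Omega$ we put $V=h=0$. These functions are bounded. They are Borel measurable because $a$ and $b$ are semicontinuous.

We apply Lemma \ref{ray} to $\varphi(\cdot,\theta)$ on every component and insert the result in (\ref{splitineq}). We obtain
\[
\int_0^\infty\Big\{Q(\varphi(r,\cdot))-k^4\min(r^4,1)\int_{\mathbb S}\Phi(h)\varphi^2d\theta\Big\}r^{d-5}dr\le0 .
\]
The expression in braces vanishes at the radii where $\varphi(r,\cdot)=0$, and the other radii form a nonempty open set. Hence there is $r$ for which $g=\varphi(r,\cdot)\ne0$ and the expression is nonpositive.

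We fix this radius and regard $a,b,V,h$ as functions of $\theta$. Since $Q(g)\ge0$, the integral $\int\Phi(h)g^2d\theta$ is nonnegative, and so (\ref{level}) holds. Moreover, $h>0$ wherever $g\ne0$. Lemma \ref{sphere} then gives
\begin{equation}\label{vol}
\varrho\ge\int_{\mathbb S}Vd\theta\ge\bar h\ge1+(1-\kappa)\delta^2 .
\end{equation}
This already proves (\ref{main}) without the remainder.

To bring in $\cA$, we use the inequality
\begin{equation}\label{inside}
\big(\min(b^N,\varrho)-a^N\big)_+\ge\min(h,\varrho)-3(V-h).
\end{equation}
To check it, note that $V-h=h\,a^N/b^N$. If $b^N\le\varrho$, the left-hand side is $V\ge h$. If $3a^N\ge b^N$, the right-hand side is nonpositive. In the remaining case $\zeta<2$, so $h>b^N/2$ and the right-hand side is at most $\varrho-a^N$.

The left-hand side of (\ref{inside}) is the normalized volume of the part of $(a,b)$ lying in $B_R$. With $f=h/\bar h$ we have
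\[
\int_{\mathbb S}\min(f,1)\,d\theta=1-\tfrac12|f-1|_1\ge1-\tfrac12\,\delta\,|1+\sqrt f|_2\ge1-\delta .
\]
Integrating (\ref{inside}) over $\{\theta;\ r\theta\in\Omega\}$ and using (\ref{vol}), we get
\[
\varrho(1-\cA)\ge\bar h(1-\delta)-3(\varrho-\bar h).
\]
With $\varepsilon=1-\bar h/\varrho\in[0,1)$, this implies $\cA\le4\varepsilon+\delta$. As $\cA\le1$, we deduce $\cA^2\le4\varepsilon+\cA\delta$, and so $\cA^2\le8\varepsilon+\delta^2$. Finally,
\[
\varrho=\frac{\bar h}{1-\varepsilon}\ge1+\varepsilon+(1-\kappa)\delta^2\ge1+\frac{1-\kappa}8\,\cA^2,
\]
which is (\ref{goal}).

The last assertions of the theorem follow from (\ref{main}), Lemma \ref{core} and (\ref{ball}), because a smooth open set with $\cA=0$ coincides with $B_R$.
\end{proof}

\begin{remark}
{\rm The power $2$ of $\cA$ in (\ref{main}) cannot be lowered. By compactness, $\Lambda(B_1)=k^4$ is attained at a radial function $U$. Let $e$ be a unit vector and let $\chi$ be as in Lemma \ref{core}. For small $t$, the map $x\mapsto x+t(1-\chi(x))e$ is a diffeomorphism from $B_1$ onto $B_1+te$, equal to the identity near the pole. It carries $U$ to a clamped function whose Rayleigh quotient is smooth and even in $t$. Hence $\Lambda(B_1+te)\le k^4+Ct^2$, while $\cA$ is of order $|t|$.}
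\end{remark}

\section{The case $\lambda_N\le\lambda\le H_N$}\label{Range}

\begin{lemma}\label{check}
Condition (\ref{range}) implies $(i_1)$ and $(i_2)$.
\end{lemma}

\begin{proof}
$(i_1)$ Since $0<(2N-25)/12\le\sqrt{H_N}/3$, both numbers in the definition of $\lambda_N$ exceed $1$.

$(i_2)$ Assume first that $\lambda\ge H_N-((2N-25)/12)^2$, that is, $N\ge\frac{25}2+6\nu$. The choice $\varphi=(1-r^2)^2$ in (\ref{k}) gives $k^4\le d(d+2)(d+6)(d+8)/6$, so
\[
8k^4\le\tfrac{64}3\,(\nu^4+12\nu^3+49\nu^2+78\nu+40).
\]
On the other hand,
\begin{align*}
N(N-5)(N-3+2\nu^2)&\ge(\tfrac{25}2+6\nu)(\tfrac{15}2+6\nu)(\tfrac{19}2+6\nu+2\nu^2)\\
&\ge72\nu^4+456\nu^3+1249\nu^2+1702\nu+890 .
\end{align*}
Every coefficient of the second polynomial is larger than the corresponding one of the first. Hence $\kappa<1$.

Assume now that $5N^{4/3}\le\lambda\le H_N$. Let $j=j_{\nu+1,1}$ be the first positive zero of $J_{\nu+1}$ and let $\psi(r)=r^{-\nu}J_\nu(jr)$. Then $\Delta_d\psi=-j^2\psi$ and $\psi'(0)=\psi'(1)=0$, so $\int_0^1\psi\,r^{d-1}dr=0$. The choice $\varphi=\psi-\psi(1)$ in (\ref{k}) shows that $k\le j$. We use the bound of Qu and Wong \cite{QW}, with the constants rounded up:
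\[
j_{\mu,1}<\mu+1.86\,\mu^{1/3}+1.04\,\mu^{-1/3}\qquad\mbox{for }\mu>0 .
\]
Put $x=N^{1/3}$. From $5N^{4/3}\le N^2/4$ we get $x^2\ge20$, so $4.4<x\le N/20$. As $1\le\nu+1\le N/2$, it follows that
\[
k\le\nu+1+1.48\,x+1.32/x\le\nu+1.8\,x .
\]
Let $T=(N-3)/2$, $t=\max(\nu,x)$ and $t_1=N/2-1-5x\ge4x$. We have $\nu^2\le H_N-5Nx\le t_1^2$, hence $x\le t\le t_1$. Moreover, $N(N-5)\ge4T^2$ and $N-3+2\nu^2\ge2t^2$. Therefore
\[
\sqrt\kappa\le\frac{k^2}{Tt}\le\frac1T\,\frac{(t+1.8x)^2}{t}.
\]
The function $(t+1.8x)^2/t$ is convex in $t$. At $t=x$ it equals $7.84x\le0.392N<T$. At $t=t_1$ it is at most $t_1+4.41x=N/2-1-0.59x<T$. Thus $\kappa<1$.
\end{proof}

\section{Dirichlet boundary control}\label{Boundary}

We return to system (\ref{s1})--(\ref{s3}). The next two lemmas hold for all $N\ge3$ and $0<\lambda\le H_N$. The first is the formula of \cite{LR}, \cite{LRM}. We include a proof because $B_2$ is unbounded. Let
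\[
\Lambda(\Omega,\alpha)=\inf\big\{\|Lv\|^2+|B_2^*v|^2;\ v\in D(L),\ \|v\|=1\big\}.
\]

\begin{lemma}\label{formula}
We have $\gamma(\Omega,\alpha)=\Lambda(\Omega,\alpha)^{-1/2}$, and the feedback $\widetilde F=-D^*$ attains this value.
\end{lemma}

\begin{proof}
Let $F$ be stabilizing and let $v\in D(L)$, $\|v\|=1$. Put $y=-A_F^{-1}v$ and $u=Fy$. Then $L(y-Du)=v$, and (\ref{freq}) with $\tau=0$ gives $\|y\|^2+|u|^2\le\|G_F\|^2$. By (\ref{B2}),
\[
1=(y,Lv)-u\cdot B_2^*v\le\|G_F\|\,\big(\|Lv\|^2+|B_2^*v|^2\big)^{1/2}.
\]
Hence $\|G_F\|\ge\Lambda(\Omega,\alpha)^{-1/2}$.

Now let $S=(I+DD^*)^{1/2}$ and $K=SLS$, with the domain $S^{-1}D(L)$. The operator $K$ is self-adjoint and positive definite, and $A_{\widetilde F}=-LS^2=-S^{-1}KS$. Thus $A_{\widetilde F}$ generates an analytic, exponentially stable semigroup. Since $\|y\|^2+|\widetilde Fy|^2=\|Sy\|^2$, relation (\ref{freq}) and the spectral theorem give
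\[
\|G_{\widetilde F}\|=\sup_{\tau\in\R}\|(i\tau+K)^{-1}S\|=\|K^{-1}S\|=\|S^{-1}L^{-1}\|=\|(SL)^{-1}\| .
\]
The last norm is $\Lambda(\Omega,\alpha)^{-1/2}$, because $\|SLv\|^2=\|Lv\|^2+|B_2^*v|^2$.
\end{proof}

\begin{lemma}\label{limit}
We have $\gamma_*(\Omega)=\Lambda(\Omega)^{-1/2}$.
\end{lemma}

\begin{proof}
Since $B_2^*$ vanishes on $\mathcal D_0$, we have $\Lambda(\Omega,\alpha)\le\Lambda(\Omega)$ for every $\alpha$.

Choose nonnegative functions $\beta_1,\beta_2,\dots$ whose span is dense in $L^2(\Gamma)$, and let $\alpha^m=(m\beta_1,\dots,m\beta_m)$. Take $v_m\in D(L)$ with $\|v_m\|=1$ and
\[
\|Lv_m\|^2+m^2\sum_{j=1}^m(\beta_j,\dn v_m)_{L^2(\Gamma)}^2\le\Lambda(\Omega,\alpha^m)+\frac1m\le\Lambda(\Omega)+1 .
\]
A subsequence converges to some $v$, weakly in $D(L)$ and strongly in $H$. Then $\|v\|=1$ and $(\beta_j,\dn v)_{L^2(\Gamma)}=0$ for all $j$, so $v\in\mathcal D_0$. By weak lower semicontinuity, $\Lambda(\Omega)\le\|Lv\|^2\le\sup_m\Lambda(\Omega,\alpha^m)$. We conclude by Lemma \ref{formula}.
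\end{proof}

Theorem \ref{Th-main} and Lemmas \ref{core}, \ref{check}, \ref{formula} and \ref{limit} now give the answer to our question.

\begin{theorem}\label{Th-control}
Let $N\ge13$ and $\lambda_N\le\lambda\le H_N$ or, more generally, let $(i_1)$--$(i_2)$ hold. Let $\Omega$ be a smooth bounded open set with $0\in\Omega$ and $|\Omega|=|B_R|$. Then
\[
\gamma_*(\Omega)\le\frac{R^2}{k_\nu^2}\Big(1+\frac{1-\kappa}{8}\,\cA^2\Big)^{-2/N},\qquad \gamma_*(B_R)=\frac{R^2}{k_\nu^2}.
\]
Consequently, if $\gamma>R^2/k_\nu^2$, then every such $\Omega$ admits finitely many profiles $\alpha_j\ge0$ for which the feedback $\widetilde F=-D^*$ stabilizes (\ref{s1})--(\ref{s3}) with $\|G_{\widetilde F}\|<\gamma$. For $\gamma=R^2/k_\nu^2$ the same is true of every $\Omega\ne B_R$, while on $B_R$ no profiles and no stabilizing feedback achieve $\|G_F\|<\gamma$.
\end{theorem}

\begin{remark}
{\rm In \cite{M} the disturbance and the observation are multiplied by characteristic functions of subsets of $\Omega$. This cannot increase the gain of a given feedback, so the solvability assertions of Theorem \ref{Th-control} remain true for every such localization.

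Without control the gain is $\|L^{-1}\|$. By Schwarz symmetrization, its largest value at the volume $|B_R|$ is $R^2/j_{\nu,1}^2$. Under the hypotheses of the theorem, boundary feedback therefore improves the worst case exactly by the factor $k_\nu^2/j_{\nu,1}^2$. For $\lambda=H_N$ this factor is about $1.77$, in every dimension $N\ge13$.}
\end{remark}

\begin{remark}
{\rm We do not claim that the range (\ref{range}) is optimal. Our argument makes no use of translations, which leave $\Lambda$ unchanged when $\lambda=0$, and it loses constants that matter in low dimensions. We leave open whether the centred ball is the worst domain for all $N\ge3$ and $0<\lambda\le H_N$.}
\end{remark}

\end{document}
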